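# When Correlated Outputs Make Safe Active Learning Global

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active learning starts in a small region known to be safe and extends it with a Gaussian process model. With kernels of finite smoothness it can miss safe regions that are disconnected from the start. We determine when modeling several outputs jointly removes this limitation. For convolution processes with Matérn latent functions and isotropic Matérn smoothing kernels, we give an algebraic test that labels each output as local or global. If the safety output is global, maximum-entropy safe active learning finds every safe region almost surely, and with high probability it can do so without a single unsafe query. If it is local, every safe algorithm misses a safe region with positive probability. The linear model of coregionalization is always local. A generic convolution process is global exactly when it has more outputs than latent functions. We also quantify the cost. After $n$ queries, an output of smoothness $\nu$ has predictive variance at least of order $(r/\log n)^{2\nu}$ at distance $r$ from the data, and this order is attained for a natural class of global models.

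## 1 Introduction

Active learning (AL) builds a model from few measurements by choosing each one in view of the previous ones. On a physical system some inputs are dangerous, and it is not known in advance which. Safe AL therefore fits a Gaussian process (GP) to a safety value and queries only where this model is confident (Schreiter et al., 2015; Zimmer et al., 2018).

Li et al. (2022) extended safe AL to multi-output GPs (MOGPs). They considered the linear model of coregionalization (LMC) and the convolution process, and proved that the average predictive variance vanishes on the sets the algorithm declares safe. Their bounds treat the outputs one at a time and do not describe which sets are eventually declared safe. They kept the safety value in a separate GP and named its inclusion in the MOGP as future work. Li et al. (2025) later showed that single-output safe learning explores locally, and addressed this with data from a related system that was measured elsewhere.

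This leaves open a basic question about combining safety with multiple outputs. *Can correlation between outputs, with no data from elsewhere, lead a learner to every safe region?*

One would expect a negative answer for Matérn models. A Matérn process is not determined by its values on a ball, and the other outputs are available only at the same safe inputs. We show that the answer is often positive. Two outputs that smooth one latent function differently are related by a nonlocal equation. Through this equation, their values on a small ball can determine both of them everywhere.

Our contributions are the following.

- We classify the outputs of every convolution process with Matérn latent functions and isotropic Matérn smoothing kernels. Either an output can be learned on the whole domain from noisy data in any ball, or its variance stays bounded below at every point separated from the data (Lemma 1 and Theorem 2).
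- We prove that this classification decides whether almost sure safe exploration of the whole safe set is possible. When it is, the acquisition rule of Li et al. (2022) achieves it (Theorem 3).
- We prove a logarithmic lower bound for every design, and a matching upper bound, in both the sample size and the distance, for directly linked outputs (Theorems 2 and 4).

Section 2 discusses earlier work and Section 3 describes the model and the algorithm. Section 4 states the results, Section 5 applies them to standard models, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Related Work

Guarantees for safe exploration usually refer to a set reachable from the initial safe region (Sui et al., 2015; Hübotter et al., 2024), or to the sets that the algorithm happens to produce (Zimmer et al., 2018; Li et al., 2022; Bottero et al., 2022). Methods for disconnected regions use an additional resource, such as a backup controller (Baumann et al., 2021) or source data (Li et al., 2025). We use only the other outputs of the same system.

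The LMC goes back to Journel and Huijbregts (1978), and convolution processes to Higdon (2002) and Álvarez and Lawrence (2011). Chen et al. (2026) study the prediction gain from auxiliary outputs in separable models. Vazquez and Bect (2010) proved that a single output with a polynomially decaying spectrum cannot be predicted exactly inside an empty ball. Our local case uses their idea of a compactly supported perturbation. For vector time series of deficient rank, it is classical that predictability from the past depends on analytic properties of the spectral density (Rozanov, 1967).

The positive results rest on unique continuation for nonlocal operators. For one function of the Laplacian this goes back to Riesz (1938), Segal and Goodman (1965) and Murata (1973). Logarithmic stability for the fractional Laplacian, and its necessity, are known (Ghosh et al., 2020; Rüland and Salo, 2018). García-Ferrero and Rüland (2020) derive such estimates from branch cuts and from moment problems. We use both ideas, as well as Riesz's reduction to moments by inversion in a sphere. Entanglement principles separate several powers of one operator (Feizmohammadi et al., 2024; Feizmohammadi and Lin, 2024), and Lin and Liu (2026) study the decay assumptions they need.

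Our setting requires a quantitative statement for systems of equations that contain products of powers with different lengthscales, with no decay assumption beyond square integrability. Lemma 1 provides this statement together with its converse.

## 3 Methods

### 3.1 Convolution Processes

Let $g_1,\dots,g_L$ be independent centered Matérn GPs on $\mathbb R^D$, with smoothness parameters $\tau_l>0$ and arbitrary variances and lengthscale matrices. The outputs are
$$f_p=\sum_{l=1}^L G_{pl}*g_l,\qquad p=0,\dots,P.$$
The output $h=f_0$ is the safety value. The smoothing kernels have Fourier transforms $\widehat G_{pl}(\omega)=A_{pl}(|\omega|^2)$, where
$$A_{pl}(\lambda)=W_{pl}\,(\kappa_{pl}^2+\lambda)^{-a_{pl}},\qquad W_{pl}\in\mathbb R,\quad \kappa_{pl}>0,\quad a_{pl}\ge0. \tag{1}$$

For $a_{pl}>D/2$, $G_{pl}$ is a multiple of a Matérn kernel. For smaller positive $a_{pl}$ it has an integrable singularity, and for $a_{pl}=0$ it is a point mass. The LMC is the case where all $a_{pl}=0$.

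We assume that no row of $W$ is zero. The spectral density of $f_p$ is then comparable to that of a Matérn process with smoothness
$$\nu_p=\min\{\tau_l+2a_{pl}:W_{pl}\neq0\}.$$

The outputs are drawn from this prior, and the hyperparameters are fixed and known. A measurement of $f_p(x)$ carries independent $\mathcal N(0,\sigma_p^2)$ noise with $\sigma_p>0$.

### 3.2 Safe AL

The domain $\mathcal X\subset\mathbb R^D$ is compact and convex. An input is safe if $h(x)\ge z_{\min}$. Queries are always allowed in a closed ball $U\subsetneq\mathcal X$ of positive radius, the *seed*. The seed is safe with positive prior probability, so all almost sure statements below remain true conditionally on this event.

In each round an algorithm picks one input and measures $h$ there, together with any subset of the other outputs. Let $\mathcal D_n$ be the data after $n$ rounds and $\Sigma_n(x,p)$ the posterior variance of $f_p(x)$. Let $\mu_n$ and $s_n$ be the posterior mean and standard deviation of $h$.

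> **Algorithm 1 (Safe AL with a joint model).** Fix $\beta\ge0$ and margins $m_n\in[0,\infty]$ with $m_n\to0$. For $n=0,1,\dots$:
>
> 1. Set $S_n=U\cup\{x\in\mathcal X:\mu_n(x)-\beta s_n(x)\ge z_{\min}+m_n\}$.
> 2. Choose $(x,p)\in S_n\times\{0,\dots,P\}$ maximizing $\Sigma_n(x,p)$.
> 3. Measure $f_p(x)$ and $h(x)$.

For $m_n=0$ and $\beta$ a normal quantile, these are the chance constraint and the entropy acquisition of Li et al. (2022) for partially observed outputs. The essential change is that $h$ is part of the MOGP. We also optimize over the continuous domain rather than a finite pool.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the model, $\mathcal X$ and $U$, but not on $n$, the data, $\beta$ or the margins.

## 4 Asymptotic Analysis

### 4.1 Local and Global Outputs

**Definition.** Output $p$ is *local* if there is a vector $r(\lambda)$ of $P+1$ real polynomials with $r_p\not\equiv0$ such that
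$$r(\lambda)\in\operatorname{range}A(\lambda)\quad\text{for all }\lambda\ge0.$$
Otherwise it is *global*.

The definition involves only the smoothing kernels. Section 5 reduces it to a rank test for the usual parametrization. Let $\mathcal H$ be the reproducing kernel Hilbert space of $(f_0,\dots,f_P)$ on $\mathbb R^D$.

**Lemma 1.**

(i) *If $p$ is local, then for every open ball $B$ and $x\in B$ there is $u\in\mathcal H$ with all components compactly supported in $B$ and $u_p(x)=1$.*

(ii) *If $p$ is global, there is $\alpha>0$ with the following property. If $\|u\|_{\mathcal H}\le1$ and all components of $u$ are bounded by $\varepsilon\le1/2$ on $U$, then*
$$\sup_{\mathcal X}|u_p|\le C\,(\log(1/\varepsilon))^{-\alpha}.$$

For (ii), we write the linear relations among the outputs as $N(-\Delta)u=0$ and consider the resolvent $F(z)=(-\Delta-z)^{-1}u$ inside the seed. The relations make $N(z)F(z)$ holomorphic across the spectrum. Together with the decay of the resolvent, this forces the product to be small. Continuing it around the branch points of $N$ separates it into relations with polynomial coefficients. These determine $F_p$ when $p$ is global.

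### 4.2 Uncertainty Away From the Data

**Theorem 2.** *Let $n\ge2$. In (i) and (ii), consider any $n$ rounds whose inputs all have distance at least $r$ from $x$, where $0<r\le\operatorname{diam}\mathcal X$.*

(i) *Every output satisfies $\Sigma_n(x,p)\ge c\,(r/\log n)^{2\nu_p}$.*

(ii) *If $p$ is local, then $\Sigma_n(x,p)\ge c(r)>0$, with $c(r)$ independent of $n$.*

(iii) *If $p$ is global, every run of Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X}\Sigma_n(x,p)\le C(\log n)^{-2\alpha}.$$

The supremum in (iii) includes the unsafe inputs. The bound holds even if the algorithm never leaves the seed.

### 4.3 Exploration Guarantee

Call an algorithm *cautious* if it queries outside $U$ only where $\mu_n(x)\ge z_{\min}$, that is, where the posterior probability of safety is at least one half. It may be randomized and may use any acquisition rule. Our main result is the following dichotomy.

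**Theorem 3.**

(i) *Suppose $h$ is global, and run Algorithm 1. Almost surely, $\mu_n\to h$ uniformly on $\mathcal X$, every compact subset of $\{x\in\mathcal X:h(x)>z_{\min}\}$ lies in $S_n$ for all large $n$, and the queries are dense in that set.*

*More precisely, for $\delta\in(0,1)$ put*
$$b_n=C(\log n)^{-\alpha}\sqrt{\log\frac{2\log n}{\delta}},$$
*where $C$ is sufficiently large and independent of $\delta$. With probability at least $1-\delta$, for all $n\ge3$ and within $\mathcal X$,*
$$\{h\ge z_{\min}+m_n+(1+\beta)b_n\}\subseteq S_n\subseteq U\cup\{h\ge z_{\min}+m_n-b_n\}. \tag{2}$$

(ii) *Suppose $h$ is local. For every cautious algorithm, with positive probability the seed is safe and the safe set has a connected component with nonempty interior that is never queried.*

In (i), take $m_n=b_n$ for $n\ge3$ and $m_n=\infty$ before. The algorithm then still finds every safe region almost surely. With probability at least $1-\delta$, **none of its infinitely many queries outside the seed is unsafe**. So the result does not rely on occasional risky queries.

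### 4.4 The Sharp Rate

Write $A_p$ for the $p$-th row of $A$. Call output $p$ *directly linked* if there are $\kappa>0$, a real $s\notin\mathbb Z$ and polynomials $R_q$ such that
$$(\kappa^2+\lambda)^sA_p(\lambda)=\sum_qR_q(\lambda)A_q(\lambda). \tag{3}$$
Such an output is global, because (3) forces $(\kappa^2+\lambda)^sr_p$ to be a polynomial for every polynomial vector $r$ in the range of $A$.

**Theorem 4.** *Let $p$ be directly linked and $K\ge2$. There are $C,c>0$, depending also on $K$, such that the following holds in every run of Algorithm 1 and for all $n\ge2$. Suppose a ball with center $x_0$ and radius $\rho\in[n^{-c},1]$ lies in $S_k$ for at least half of the indices $k<n$. Then*
$$\Sigma_n(x,p)\le C\left(\frac{\rho}{\log n}\right)^{2\nu_p}\qquad\text{whenever }|x-x_0|\le K\rho.$$
*In particular, Theorem 2(iii) holds with $\alpha=\nu_p$, and for $p=0$ so does Theorem 3(i).*

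At distance comparable to $\rho$ from the data, this matches Theorem 2(i) up to a constant.

It also gives the price of crossing an unsafe gap when $h$ is directly linked. Fix $\beta>0$ and take $m_n\le b_n$ for $n\ge3$. On the event (2), every point with true safety margin $m\le1/2$ is admitted once $\log n$ exceeds a constant multiple of
$$m^{-1/\nu_0}\Big(\log\frac{2}{m\delta}\Big)^{1/(2\nu_0)}.$$

Conversely, suppose any algorithm with the constraint $\mu_n-\beta s_n\ge z_{\min}$ moves a distance $r$ from all earlier queries, to a point with predicted margin $m=\mu_n(x)-z_{\min}$. Theorem 2(i) then forces
$$\log n\ge c\,r\,(\beta/m)^{1/\nu_0}.$$

## 5 Examples

Call the model *separable* if $a_{pl}=a_p$ and $\kappa_{pl}=\kappa_p$. Each output then has one smoothing kernel, as in the convolution process for which Li et al. (2022) derive rates. Write $p\sim q$ if $a_p$ and $a_q$ are both integers, or if $\kappa_p=\kappa_q$ and $a_p-a_q\in\mathbb Z$.

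**Corollary 5.**

(i) *All outputs are local in an LMC, and in any model where $A(\lambda)$ has rank $P+1$ for some $\lambda\ge0$.*

(ii) *In a separable model, $p$ is global if and only if the rows of $W$ satisfy*
$$W_p\in\operatorname{span}\{W_q:q\not\sim p\}.$$

(iii) *Fix the $\kappa_{pl}$ in (1). For Lebesgue-almost every $(W,a)$, all outputs are global if $P+1>L$, and all are local if $P+1\le L$.*

**One auxiliary output.** Let $f_1$ be an isotropic Matérn-$3/2$ process with spectral density proportional to $(\kappa^2+|\omega|^2)^{-(3+D)/2}$, and let $h=(\kappa^2-\Delta)^{-a}f_1$. Then $h$ is also a Matérn process.

| $a$ | Smoothness of $h$ | Type | Variance of $h$ at a fixed distance from the data |
|---|---|---|---|
| $0$ | $3/2$ | local | bounded below |
| $1/2$ | $5/2$ | global | of order $(\log n)^{-5}$ |
| $1$ | $7/2$ | local | bounded below |

The outputs in the first row are perfectly correlated. Strength of correlation is therefore not what makes a model global.

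**An LMC with a smoothed safety value.** Let $f_1,\dots,f_P$ form an LMC whose mixing matrix has rank $L$. Let $h$ be a nonzero mixture of the latent functions, smoothed with a non-integer exponent. Then $h$ is directly linked, and Theorems 3(i) and 4 apply.

**Small independent components.** Adding $\eta$ times an independent Matérn process to each output gives a model of full rank, which is local. The transition is slow in $\eta$. For an output that is global at $\eta=0$, Algorithm 1 run on the perturbed model satisfies
$$\sup_{\mathcal X}\Sigma_n(\cdot,p)\le C\big(\log\min\{n,1/\eta\}\big)^{-2\alpha},\qquad 0<\eta\le1/2,\ n\ge2. \tag{4}$$
This is proved in Section E.

## 6 Conclusion

Joint modeling can change which regions safe AL is able to reach. For Matérn convolution processes, almost sure exploration of the whole safe set is possible exactly when the safety output is global. This separates the LMC from the convolution process, although the two have convergence guarantees of the same form on the sets declared safe.

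The results assume a correct model with known hyperparameters, and the lower bound shows that crossing a wide gap with a small margin is exponentially expensive. We do not determine the best exponent $\alpha$ for global outputs that are not directly linked. Smoothing kernels with different anisotropies also remain open.

## References

Álvarez, M. A. and Lawrence, N. D. (2011). Computationally efficient convolved multiple output Gaussian processes. *JMLR* 12.

Baumann, D., Marco, A., Turchetta, M. and Trimpe, S. (2021). GoSafe: Globally optimal safe robot learning. *ICRA*.

Bottero, A., Luis, C., Vinogradska, J., Berkenkamp, F. and Peters, J. (2022). Information-theoretic safe exploration with Gaussian processes. *NeurIPS*.

Chen, Z., Fan, J. and Wang, K. (2026). When is multivariate kriging worthwhile? arXiv:2607.06832.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

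DLMF. *NIST Digital Library of Mathematical Functions*.

Feizmohammadi, A., Krupchyk, K. and Uhlmann, G. (2024). Calderón problem for fractional Schrödinger operators on closed Riemannian manifolds. Preprint.

Feizmohammadi, A. and Lin, Y.-H. (2024). Entanglement principle for the fractional Laplacian with applications to inverse problems. arXiv:2412.13118.

García-Ferrero, M. Á. and Rüland, A. (2020). On two methods for quantitative unique continuation results for some nonlocal operators. arXiv:2003.06402.

Ghosh, T., Rüland, A., Salo, M. and Uhlmann, G. (2020). Uniqueness and reconstruction for the fractional Calderón problem with a single measurement. *J. Funct. Anal.* 279.

Higdon, D. (2002). Space and space-time modeling using process convolutions. In *Quantitative Methods for Current Environmental Issues*.

Hübotter, J., Sukhija, B., Treven, L., As, Y. and Krause, A. (2024). Transductive active learning: Theory and applications. *NeurIPS*.

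Journel, A. G. and Huijbregts, C. J. (1978). *Mining Geostatistics*. Academic Press.

Li, C.-Y., Rakitsch, B. and Zimmer, C. (2022). Safe active learning for multi-output Gaussian processes. *AISTATS*. arXiv:2203.14849.

Li, C.-Y., Duennbier, O., Toussaint, M., Rakitsch, B. and Zimmer, C. (2025). Global safe sequential learning via efficient knowledge transfer. *TMLR*. arXiv:2402.14402.

Lin, Y.-H. and Liu, H. (2026). Sharp entanglement and decay thresholds for fractional elliptic operators. arXiv:2611.34585.

Murata, M. (1973). Anti-locality of certain functions of the Laplace operator. *J. Math. Soc. Japan* 25.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* 9.

Rozanov, Yu. A. (1967). *Stationary Random Processes*. Holden-Day.

Rüland, A. and Salo, M. (2018). Exponential instability in the fractional Calderón problem. *Inverse Problems* 34.

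Schreiter, J. et al. (2015). Safe exploration for active learning with Gaussian processes. *ECML PKDD*.

Segal, I. E. and Goodman, R. W. (1965). Anti-locality of certain Lorentz-invariant operators. *J. Math. Mech.* 14.

Sui, Y., Gotovos, A., Burdick, J. and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140.

Zimmer, C., Meister, M. and Nguyen-Tuong, D. (2018). Safe active learning for time-series modeling with Gaussian processes. *NeurIPS*.

---

# Supplementary Material

**Overview.** Section A collects standard facts. Sections B and C state and prove two additional lemmas. Sections D to H prove Lemma 1, Theorems 2 to 4 and Corollary 5, in this order.

## A Standard Facts

**The function space.** The reproducing kernel Hilbert space of $g_l$ is the Sobolev space $H^{\tau_l+D/2}(\mathbb R^D)$, with an equivalent norm. Hence
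$$\mathcal H=\{A(-\Delta)g:\ g_l\in H^{\tau_l+D/2}\text{ for all }l\},$$
with the quotient norm. This norm is translation invariant, and $\|u_p\|_{H^{\nu_p+D/2}}\le C\|u\|_{\mathcal H}$.

The spectral densities also give $\mathbb E(f_p(x)-f_p(y))^2\le C|x-y|^c$. We use continuous versions of all processes.

**The posterior.** Adaptive selection does not change the Gaussian posterior formulas. If the measurements of the first $n$ rounds are at the input-output pairs $(x_i,q_i)$, the posterior covariance is the reproducing kernel of $\mathcal H$ under the norm
$$\|u\|_n^2=\|u\|_{\mathcal H}^2+\sum_i u_{q_i}(x_i)^2/\sigma_{q_i}^2.$$
Consequently,
$$\Sigma_n(x,p)=\max\{u_p(x)^2:\|u\|_n\le1\}. \tag{5}$$

We also use three analytic facts.

**(F1) Propagation of smallness.** Let $F$ be holomorphic with $|F|\le C$. If $|F|\le C\varepsilon$, with $\varepsilon\le1$, on a boundary set of harmonic measure at least $\theta$ at $z$, then $|F(z)|\le C\varepsilon^\theta$. This is the two-constants theorem (Ransford, 1995). In particular, smallness on a disc or an interval passes, with a fixed positive exponent, to any compact subset of the domain. It also passes along any fixed path on a neighborhood of which $F$ has a uniformly bounded continuation.

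**(F2) Weak to pointwise bounds.** Suppose $v$ is bounded and Lipschitz on a fixed ball, with constant $C$. Suppose also that $|\int v\varphi|\le\varepsilon\|\varphi\|_{C^M}$ for all test functions supported there. Then $|v|\le C\varepsilon^c$ on the concentric ball of half the radius. Indeed, in dimension $d$, a mollifier of width $t$ gives $|v|\le Ct+C\varepsilon t^{-M-d}$, and one optimizes over $t$.

**(F3) Frequency splitting.** If $\int_{\mathbb R^D}|\xi|^{2\nu+D}|\widehat w|^2\le C$ and $J>\nu$, then by Cauchy–Schwarz,
$$\int_{|\xi|>R}|\widehat w|\le CR^{-\nu},\qquad \int_{|\xi|\le R}|\xi|^J|\widehat w|\le CR^{J-\nu}.$$

## B Additional Lemmas

**Lemma 6.**

(i) *In any run of any algorithm, select at most $k$ rounds in which output $q$ is measured. The posterior variances of these values of $f_q$, each taken just before its round, sum to at most $Ck^{1-c}$.*

(ii) *In Algorithm 1, suppose a set $B$ lies in $S_k$ for at least half of the indices $k<n$. Then $\Sigma_n(x,q)\le Cn^{-c}$ for all $x\in B$ and all $q$.*

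Let $\kappa_1,\dots,\kappa_J$ be the distinct values among the $\kappa_{pl}$. For $s\in\mathbb R^J$, put
$$\chi_s(\lambda)=\prod_{j=1}^J(\kappa_j^2+\lambda)^{s_j}.$$

**Lemma 7.**

(i) *The functions $\chi_s$, $s\in[0,1)^J$, are linearly independent over the rational functions.*

(ii) *If $p$ is local, there is a continuous, polynomially bounded $w:[0,\infty)\to\mathbb R^L$ such that $Aw$ is a polynomial vector with nonzero $p$-th entry.*

(iii) *If $p$ is global, there are a finite set $\mathcal S\subset[0,1)^J$, polynomial matrices $N_s$, polynomial row vectors $\Pi_s$ and a nonzero polynomial $\Pi$ such that $N=\sum_{s\in\mathcal S}\chi_sN_s$ satisfies*
$$N(\lambda)A(\lambda)=0\quad(\lambda\ge0),\qquad \sum_{s\in\mathcal S}\Pi_sN_s=\Pi\,e_p^{\mathsf T}. \tag{6}$$

## C Proof of Additional Lemmas

### C.1 Proof of Lemma 6

(i) Posterior variances depend only on the design, so we may regard it as fixed. Partition $\mathcal X$ into at most $C\sqrt k$ cells of diameter at most $k^{-1/(2D)}$.

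At the $i$-th selected visit to a cell, with $i\ge2$, predict by the average of the earlier selected readings in that cell. The mean squared error is at most $Ck^{-c}+\sigma_q^2/(i-1)$, and this bounds the posterior variance. First visits contribute at most $C$ each. The total is at most $Ck^{1-c}+C\sqrt k(1+\log k)$, which gives the claim after decreasing $c$.

(ii) If $B\subseteq S_k$, then $\Sigma_n(x,q)\le\Sigma_k(x,q)$ is at most the variance of the pair chosen in round $k+1$. By (i), applied to each output, the variances of the chosen pairs sum to at most $Cn^{1-c}$. Average over the indices with $B\subseteq S_k$. ∎

### C.2 Proof of Lemma 7

(i) Continue a linear relation along a loop with winding number $n_j$ about $-\kappa_j^2$. Rational functions are unchanged, and $\chi_s$ is multiplied by $e^{2\pi i\,n\cdot s}$. For distinct $s\in[0,1)^J$, these are distinct characters of $\mathbb Z^J$. They are therefore linearly independent, and every coefficient vanishes.

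For (ii) and (iii), consider the real span of all $\chi_s$, $s\in\mathbb R^J$. It is a ring containing the entries of $A$. Each element is analytic near $[0,\infty)$. For large $\lambda$, it is a finite sum of terms $\lambda^{\gamma_i}$ times a convergent power series in $1/\lambda$, and we may group these so that the $\gamma_i$ are distinct modulo one. A nonzero element is thus asymptotic to a nonzero multiple of a power of $\lambda$. It has finitely many zeros in $[0,\infty)$, each of finite order.

Let $Q=\det A_{IK}$ be a minor of maximal size that is not identically zero, with row set $I$ and column set $K$. Let $Q_0$ be a nonzero polynomial with the same zeros as $Q$ on $[0,\infty)$, counted with multiplicity. Where $Q(\lambda)\ne0$, a vector $y$ lies in the range of $A(\lambda)$ exactly when
$$Qy_q-A_{qK}\operatorname{adj}(A_{IK})\,y_I=0\quad\text{for all }q\notin I. \tag{7}$$

(ii) Take $r$ from the definition of a local output. Set
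$$w_K=(Q_0/Q)\operatorname{adj}(A_{IK})\,r_I$$
and let the other entries of $w$ be zero. Then $w$ is continuous and polynomially bounded. By (7) and continuity, $Aw=Q_0r$.

(iii) Let $N$ be the matrix of the equations (7). By continuity, $NA=0$ on $[0,\infty)$. After multiplying $N$ by an integer power of $\prod_j(\kappa_j^2+\lambda)$, we can write it as $\sum_{s\in\mathcal S}\chi_sN_s$ with polynomial $N_s$.

Suppose a rational vector $r$ satisfies $N_sr=0$ for all $s$. Clear its denominators and multiply by $Q_0$. The result lies in the range of $A(\lambda)$ for every $\lambda\ge0$. Since $p$ is global, $r_p=0$.

Thus $e_p^{\mathsf T}$ vanishes on the common kernel of the $N_s$ over the field $\mathbb R(\lambda)$. It therefore lies in their row span. Clearing denominators gives (6). ∎

## D Proof of Lemma 1

### D.1 Local Outputs

Take $w$ from Lemma 7(ii) and write $r=Aw$. For $\psi\in C_c^\infty(B)$, the function $w(-\Delta)\psi$ belongs to every Sobolev space. Hence
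$$u=A(-\Delta)w(-\Delta)\psi=r(-\Delta)\psi$$
belongs to $\mathcal H$ and is compactly supported in $B$. Since $r_p(-\Delta)$ is a nonzero differential operator, we can choose $\psi$ so that $u_p(x)=1$.

### D.2 Global Outputs

Put $k=\log(1/\varepsilon)$. We may assume that $k$ is large, since $|u_p|\le C$ always holds. After a translation, $U$ contains a cube $[-2\rho,2\rho]^D$.

Take $N$ from Lemma 7(iii). Choose an integer $M\ge0$ such that every $\chi_sN_s$ is $O(|z|^M)$ at infinity. Fix a closed disc $E$ in the upper half-plane that avoids the zeros of $\Pi$ and lies in $\{|z|>R_0\}$, where $R_0=1+2\max_j\kappa_j^2$.

**Step 1: the resolvent is small far out on the imaginary axis.** Let $\varphi$ be a test function supported in $[-\rho,\rho]^D$ with $\|\varphi\|_{H^{2M}}\le1$. Let $\mathsf m$ be the image of the vector measure $(2\pi)^{-D}\widehat u(\omega)\widehat\varphi(-\omega)\,d\omega$ under $\omega\mapsto|\omega|^2$. Cauchy–Schwarz and (6) give
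$$\int(1+\lambda)^M\,d|\mathsf m|\le C,\qquad N(\lambda)\,\mathsf m(d\lambda)=0. \tag{8}$$

For $z\notin[0,\infty)$, define
$$F(z)=\int\frac{\mathsf m(d\lambda)}{\lambda-z}=\int_{\mathbb R^D}u\,(-\Delta-z)^{-1}\varphi\,dx.$$
This vector function is holomorphic, and $|F(z)|\le C/\operatorname{dist}(z,[0,\infty))$.

We now use the argument of Combes and Thomas (1973). Let $z=\pm it$ with $t\ge1$. For real vectors $\omega$ and $\eta$ with $|\eta|\le\sqrt t/4$,
$$|(\omega+i\eta)\cdot(\omega+i\eta)-z|\ge\frac{|\omega|^2+t}{\sqrt2}-\frac{|\omega|^2}2-3|\eta|^2\ge\frac t2.$$
Shifting the Fourier contour gives
$$\|e^{\eta\cdot x}(-\Delta-z)^{-1}\varphi\|_2\le\frac2t\,\|e^{\eta\cdot x}\varphi\|_2.$$

Take $\eta=\pm(\sqrt t/4)e_j$ for $j=1,\dots,D$. It follows that the $L^2$ norm of $(-\Delta-z)^{-1}\varphi$ outside $[-2\rho,2\rho]^D$ is at most $Ce^{-\rho\sqrt t/4}$. Inside this cube, $u$ is bounded by $C\varepsilon$. Therefore
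$$|F(\pm it)|\le Ce^{-ck}\qquad\text{for }t\ge k^2. \tag{9}$$

**Step 2: $NF$ is small on $E$.** For nonreal $z$, let $\Phi(z)=N(z)F(z)$, using principal branches. By (8), in the right half-plane,
$$\Phi(z)=\int\frac{N(z)-N(\lambda)}{\lambda-z}\,\mathsf m(d\lambda).$$
The integrand is holomorphic for $\operatorname{Re}z>0$. Bounding $N'$ on the segment from $\lambda$ to $z$ shows that it is at most $C(1+|z|)^M(1+\lambda)^M$. Thus $\Phi$ extends across the positive axis, and $|\Phi|\le C(1+|z|)^M$ for $\operatorname{Re}z>0$.

For $|z|\ge R_0$, we can write $(\kappa_j^2+z)^{s_j}=z^{s_j}(1+\kappa_j^2/z)^{s_j}$. Also, $F$ is holomorphic across the negative axis. Hence $\Phi$ continues to the region
$$\Lambda=\{|z|\ge R_0,\ |\arg z|\le3\pi/2\}$$
of the Riemann surface of the logarithm, and $\Phi(z)/z^M$ is bounded there by $C$. The two boundary rays lie over the imaginary axis. By (9), $|\Phi/z^M|\le Ce^{-ck}$ on the parts of these rays where $|z|\ge k^2$.

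The map
$$z\mapsto(z/R_0)^{1/3}-(z/R_0)^{-1/3}$$
takes the interior of $\Lambda$ conformally onto the right half-plane. The image of those parts of the rays contains $\{iy:|y|\ge2k^{2/3}\}$. Seen from the image of $E$, this set has harmonic measure at least $ck^{-2/3}$. Applying (F1) to each component yields
$$|\Phi|\le Ce^{-ck^{1/3}}\quad\text{on }E.$$

**Step 3: separate the branches.** For $n\in\mathbb Z^J$, choose a loop based in $E$ that avoids $[0,\infty)$ and the points $-\kappa_j^2$, and has winding number $n_j$ about $-\kappa_j^2$. Such loops exist because every $\kappa_j$ is positive.

The function $F$ is single-valued along this loop, so $\Phi$ returns as
$$\Phi_n=\sum_{s\in\mathcal S}e^{2\pi i\,n\cdot s}\chi_sN_sF.$$
Near the loop, the continuation is bounded independently of $u$ and $\varphi$. By (F1), $|\Phi_n|\le Ce^{-ck^{1/3}}$ on $E$, with constants depending on $n$.

By independence of characters, we can fix $|\mathcal S|$ values of $n$ for which the matrix $(e^{2\pi i\,n\cdot s})$ is invertible. Each $N_sF$ therefore satisfies a bound of the same form. The second identity in (6) gives
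$$|F_p|\le Ce^{-ck^{1/3}}\quad\text{on }E. \tag{10}$$

**Step 4: pass to the heat semigroup.** Let $\Gamma$ consist of the two rays $z=-1+te^{\pm i\pi/4}$, $t\ge0$. Their points have distance at least $c(1+t)$ from $[0,\infty)$.

Starting from $E$, we can reach such a point through $O(\log(2+t))$ overlapping discs whose radii are a small fixed fraction of their distance to $[0,\infty)$. The function $F_p$ is uniformly bounded on the enlarged discs. Each step raises the smallness bound to a fixed power, by (F1). Thus, for some constant $C_1$,
$$|F_p(z)|\le C\exp\big(-ck^{1/3}(2+t)^{-C_1}\big).$$

By Cauchy's formula,
$$\Big|\int e^{-\lambda}\,\mathsf m_p(d\lambda)\Big|=\frac1{2\pi}\Big|\int_\Gamma e^{-z}F_p(z)\,dz\Big|.$$
Split the last integral at $t=k^\gamma$, where $\gamma=1/(3C_1+3)$. Both parts are at most $Ce^{-ck^\gamma}$.

The left side equals $|\int(e^\Delta u_p)\varphi|$, and $e^\Delta u_p$ is bounded and Lipschitz with constant $C$. Since $\varphi$ was arbitrary, (F2) gives
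$$|e^\Delta u_p(x)|\le Ce^{-ck^\gamma}\qquad\text{for }|x|\le\rho/2. \tag{11}$$

**Step 5: recover $u_p$.** Put $w(y)=u_p(y)e^{-|y|^2/4}$. For a unit vector $\theta$, consider the entire function
$$\Psi(t)=\int w(y)e^{t\theta\cdot y}\,dy.$$
It satisfies $|\Psi(t)|\le Ce^{|t|^2}$. For real $t$, it equals $(4\pi)^{D/2}e^{t^2}(e^\Delta u_p)(2t\theta)$. By (11) and (F1), $|\Psi|\le Ce^{-ck^\gamma}$ on the unit disc.

Hadamard's three-circles theorem with radii $1$, $R$ and $R^2$ gives
$$\max_{|t|\le R}|\Psi(t)|^2\le C\exp(-ck^\gamma+R^4).$$
Take $R=k^{\gamma/5}$ and imaginary $t$. Then $|\widehat w(\xi)|\le Ce^{-ck^\gamma}$ for $|\xi|\le R$.

Finally, $\|w\|_{H^{\nu_p+D/2}}\le C$. Fourier inversion and (F3) show that
$$\|w\|_\infty\le CR^De^{-ck^\gamma}+CR^{-\nu_p}\le Ck^{-\gamma\nu_p/5}.$$
Since $\mathcal X$ is bounded, the claim follows with $\alpha=\gamma\nu_p/5$. ∎

## E Proof of Theorem 2

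### E.1 Part (i)

Translate so that $x=0$, and choose $l$ with $W_{pl}\ne0$ and $\nu_p=\tau_l+2a_{pl}$. Put
$$k=\lceil\log n\rceil,\qquad R=k/r,\qquad t_0=r^2/(48k).$$
Note that $R$ is bounded below by a positive constant.

Let $H_t(y)=(4\pi t)^{-D/2}e^{-|y|^2/(4t)}$ be the heat kernel, and define
$$g=\int_{t_0}^{2t_0}\frac{(-t\Delta)^kH_t}{(k-1)!}\,\frac{dt}t,\qquad u_q=R^{-\tau_l-D}A_{ql}(-\Delta)g.$$

**Norm and central value.** If $Y$ has the Gamma distribution with shape $k$ and scale one, a change of variables gives
$$\widehat g(\omega)=\mathbb P\big(24R^2\,Y/k\le|\omega|^2\le48R^2\,Y/k\big)\in[0,1].$$
Each positive moment of $Y/k$ is bounded uniformly in $k$, and $\mathbb P(1/2\le Y/k\le2)\ge c$. Using $\widehat g^{\,2}\le\widehat g$, we obtain
$$\|g\|^2_{H^{\tau_l+D/2}}\le CR^{2\tau_l+2D},\qquad |A_{pl}(-\Delta)g(0)|\ge cR^{D-2a_{pl}}.$$
Thus $\|u\|_{\mathcal H}\le C$ and $|u_p(0)|\ge cR^{-\nu_p}$.

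**Values at the data.** Let $|y|\ge r$. On the circle $|\zeta-T|=T/2$, we have $\operatorname{Re}(1/\zeta)\ge2/(3T)$. For all $T>0$ and $t\le2t_0$, Cauchy's estimate therefore gives
$$\frac{t^k|\partial_T^kH_T(y)|}{k!}\le C\Big(\frac{2t}T\Big)^kT^{-D/2}e^{-r^2/(6T)}\le Cr^{-D}\Big(\frac{24tk}{er^2}\Big)^k\le Cr^{-D}e^{-k}.$$
In the middle step, we split the exponential into two equal factors and used $v^ke^{-v}\le(k/e)^k$.

Each $(\kappa^2+\lambda)^{-a}$ with $a\ge0$ is the Laplace transform of a finite positive measure on $[0,\infty)$. So $A_{ql}(-\Delta)\Delta^kH_t$ is a mixture of the functions $\partial_T^kH_T$, $T\ge t$, with bounded total mass. Hence
$$|u_q(y)|\le CR^{-\tau_l-D}\,k\,r^{-D}e^{-k}\le Ce^{-k}.$$

There are at most $(P+1)n$ measurements, so $\|u\|_n^2\le C+Cne^{-2k}\le C$. By (5),
$$\Sigma_n(0,p)\ge cR^{-2\nu_p}\ge c(r/\log n)^{2\nu_p}.$$

### E.2 Parts (ii) and (iii)

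For (ii), take $u$ from Lemma 1(i) for the ball of radius $r$ about $x$. Then $\|u\|_n=\|u\|_{\mathcal H}$. By (5), $\Sigma_n(x,p)\ge\|u\|_{\mathcal H}^{-2}$. By translation invariance, this bound can be chosen independently of $x$.

For (iii), apply Lemma 6(ii) to $U$. By (5), every $u$ with $\|u\|_n\le1$ has all components bounded by $Cn^{-c}$ on $U$. It also has $\|u\|_{\mathcal H}\le1$. Lemma 1(ii) and (5) give the claim for large $n$, and enlarging $C$ covers the remaining $n$. ∎

**Proof of (4).** Lemma 6 holds uniformly for $\eta\le1/2$. An element of the unit ball of the perturbed space has the form $u+\eta u'$, with $\|u\|_{\mathcal H}\le1$ and $\|u'\|_\infty\le C$. The preceding argument now gives $|u|\le C(n^{-c}+\eta)$ on $U$. Apply Lemma 1(ii) to $u$, and note that $\eta\le C(\log(1/\eta))^{-\alpha}$. ∎

## F Proof of Theorem 3

### F.1 Global Safety Output

Let $e_n=C(\log n)^{-\alpha}$ be the deterministic bound on $\sup_{\mathcal X}s_n$ from Theorem 2(iii). It does not depend on $\beta$ or on the margins. All sup norms in this section are over $\mathcal X$.

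Fix $N\ge3$ and put $Z=\|h-\mu_N\|_\infty$. Given $\mathcal D_N$, the process $h-\mu_N$ is centered Gaussian with variance at most $e_N^2$. Its increments have no larger variance than under the prior. Dudley's entropy bound gives
$$\mathbb E[Z\mid\mathcal D_N]\le \bar e_N:=Ce_N\sqrt{\log(2+1/e_N)}.$$
Gaussian concentration then gives $\mathbb Ee^{\theta Z}\le\exp(\theta\bar e_N+\theta^2e_N^2/2)$ for $\theta\ge0$.

For $n\ge N$, we have $\mu_n-\mu_N=\mathbb E[h-\mu_N\mid\mathcal D_n]$. Therefore
$$\|h-\mu_n\|_\infty\le Z+\mathbb E[Z\mid\mathcal D_n].$$
Apply Markov's inequality to $e^{\theta Z}$ and Doob's inequality to the submartingale $\exp(\theta\,\mathbb E[Z\mid\mathcal D_n])$. Optimizing over $\theta$ yields
$$\mathbb P\Big(\sup_{n\ge N}\|h-\mu_n\|_\infty>2\bar e_N+2t\Big)\le2e^{-t^2/(2e_N^2)}.$$

Use this for $j=0,1,\dots$ with
$$N_j=\lceil\exp(2^j)\rceil,\qquad t_j=e_{N_j}\sqrt{2\log(2^{j+2}/\delta)}.$$
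The failure probabilities sum to $\delta$. For $N_j\le n<N_{j+1}$, we have $2^j\le\log n\le2^{j+1}$. So with probability at least $1-\delta$,
$$\|h-\mu_n\|_\infty\le b_n\quad\text{for all }n\ge3.$$
We may also assume $e_n\le b_n$. The inclusions (2) now follow from the definition of $S_n$.

For a fixed algorithm, this holds for every $\delta$. Hence $\mu_n\to h$ uniformly almost surely, and every compact subset of $\{h>z_{\min}\}$ eventually stays in $S_n$.

On this event, let $B\subset\mathcal X$ be a closed ball on which $h>z_{\min}$. By Lemma 6(ii), the variance of $h$ at its center is at most $Cn^{-c}$ for large $n$. If $B$ were never queried, this would contradict Theorem 2(i). The interior of $\mathcal X$ is dense in $\mathcal X$, so the queries are dense in $\{h>z_{\min}\}$.

### F.2 Local Safety Output

Include the internal randomness of the algorithm in $\mathcal D_0$. Choose a closed ball $B\subset\mathcal X\setminus U$, and let
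$$\mathcal E=\{h>z_{\min}\text{ on }U,\quad h<z_{\min}-1\text{ on }B\}.$$
The reproducing kernel Hilbert space of $h$ is a Sobolev space, whose restriction is dense in $C(\mathcal X)$. The law of $h$ thus has full support, and $\mathbb P(\mathcal E)>0$.

**Step 1: on $\mathcal E$, the ball $B$ is queried finitely often.** Let $T_j$ be the round of the $j$-th query in $B$, and $x_{T_j}$ its input. On $\mathcal E\cap\{T_j<\infty\}$, caution implies
$$h(x_{T_j})-\mu_{T_j-1}(x_{T_j})<-1.$$
Each query is determined by the preceding data. For $j\le k$, the conditional Chebyshev inequality gives
$$\mathbb P(\mathcal E,\ T_k<\infty)\le\mathbb E\big[\mathbf 1_{\{T_j<\infty\}}\,s_{T_j-1}(x_{T_j})^2\big].$$
Average over $j\le k$ and apply Lemma 6(i). The left side is at most $Ck^{-c}$, which tends to zero.

**Step 2: hide a safe component.** Almost surely on $\mathcal E$, some open ball in $B$ with rational center and radius is never queried. By countability, there are a fixed open ball $B'\subset B$ with center $x'$ and a number $t>0$ such that
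$$\mathcal E'=\mathcal E\cap\{B'\text{ is never queried}\}\cap\{h(x')>z_{\min}-t\}$$
has positive probability.

Take $u$ from Lemma 1(i), supported in $B'$ with $u_0(x')=1$. Replace $f$ by $f+tu$, keeping the noise and the internal randomness fixed. By the Cameron–Martin theorem, the image of $\mathcal E'$ has positive probability.

By induction over the rounds, this shift leaves every run in $\mathcal E'$ unchanged. After the shift, the seed is safe, $h(x')>z_{\min}$, and $h<z_{\min}-1$ on $\partial B'$. The safe component containing $x'$ therefore has nonempty interior, lies in $B'$, and is never queried. ∎

## G Proof of Theorem 4

Write $\nu=\nu_p$. We prove the following deterministic estimate for a sufficiently large constant $C_0$.

**Claim.** *Suppose $\|u\|_{\mathcal H}\le1$, $\rho\le1$, and all components of $u$ are bounded by $\varepsilon\le\min\{1/2,\rho^{C_0}\}$ on the ball of radius $\rho$ about $x_0$. Then*
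$$|u_p(x)|\le C\big(\rho/\log(1/\varepsilon)\big)^\nu\qquad\text{for }|x-x_0|\le K\rho.$$

The claim implies the theorem. By Lemma 6(ii) and (5), for large $n$ we can take $\varepsilon=n^{-c_0}$, for some $c_0>0$, whenever $\|u\|_n\le1$. The condition on $\varepsilon$ holds if $\rho\ge n^{-c_0/C_0}$. Another use of (5) gives the variance bound, and small $n$ are covered by enlarging $C$. For the last sentence of the theorem, use a fixed ball in $U$ and a sufficiently large $K$.

To prove the claim, translate so that $x_0=0$. The case $|x|\le\rho$ follows from $\varepsilon\le\rho^\nu\varepsilon^{1/2}$. Otherwise, halve $\rho$ and double $K$, so that $2\rho\le|x|\le K\rho$.

**Step 1: rescale.** Put $w(y)=\rho^{-\nu}u_p(\rho y)$. Then $\int|\xi|^{2\nu+D}|\widehat w|^2\le C$, and $|w|\le C\varepsilon^{1/2}$ on the unit ball.

Fix an integer $J>\nu$. For $R\ge1$, let $w_R$ be the part of $w$ with frequencies $|\xi|\le R$. By (F3), $\|w-w_R\|_\infty\le CR^{-\nu}$, and the derivatives of $w_R$ of order $J$ are bounded by $CR^{J-\nu}$. In particular, $|w_R|\le C$ on the unit ball. Taylor's formula and equivalence of norms on polynomials of degree below $J$ then control the lower derivatives. We obtain
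$$\|w-w_R\|_\infty\le CR^{-\nu},\qquad |\partial^\gamma w_R(y)|\le CR^{J-\nu}(1+|y|)^J\quad(|\gamma|\le J). \tag{12}$$
Taking $R=1$ gives $|w(y)|\le C(1+|y|)^J$. This proves the claim when $\varepsilon$ is bounded below, so we may assume that $\varepsilon$ is small.

Multiply (3) by an integer power of $\kappa^2+\lambda$, so that $2s>J$. Then
$$(\kappa^2-\Delta)^su_p=\sum_qR_q(-\Delta)u_q.$$
The operators on the right are differential operators. Rescaling and integrating by parts shows that, for a fixed $M$ and all test functions $\psi$ in the unit ball,
$$\Big|\int w\,(\kappa^2\rho^2-\Delta)^s\psi\Big|\le C\rho^{-M}\varepsilon\|\psi\|_{C^M}\le C\varepsilon^{1/2}\|\psi\|_{C^M}. \tag{13}$$
Here we take $C_0\ge2\max\{M,\nu\}$.

**Step 2: remove the lengthscale.** Let $d=D+2$. For $Y=(y,y')\in\mathbb R^D\times\mathbb R^2$, define
$$V(Y)=w(y)\cos(\kappa\rho y_1').$$
Let $\varphi$ be a test function in the ball of radius $1/2$ in $\mathbb R^d$, and put $\psi(y)=\int\varphi(y,y')\cos(\kappa\rho y_1')\,dy'$. A partial Fourier transform gives
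$$\int V\,(-\Delta)^s\varphi=\int w\,(\kappa^2\rho^2-\Delta)^s\psi.$$

Away from the support of $\varphi$,
$$(-\Delta)^s\varphi(Y)=\frac{4^s\,\Gamma(d/2+s)}{\pi^{d/2}\,\Gamma(-s)}\int\frac{\varphi(Z)}{|Y-Z|^{d+2s}}\,dZ.$$
The constant is nonzero because $s$ is not an integer. Since $|V|\le C\varepsilon^{1/2}$ on the unit ball, (13) shows that
$$v(Z)=\int_{|Y|\ge1}\frac{V(Y)}{|Y-Z|^{d+2s}}\,dY$$
satisfies $|\int v\varphi|\le C\varepsilon^{1/2}\|\varphi\|_{C^{M'}}$ for a fixed $M'$.

As $2s>J$, the function $v$ is bounded and Lipschitz on $|Z|\le1/2$ with constant $C$. By (F2),
$$|v(Z)|\le C\varepsilon^c\qquad\text{for }|Z|\le1/4. \tag{14}$$

**Step 3: invert in the unit sphere.** Set $\widetilde V(\zeta)=|\zeta|^{2s-d}V(\zeta/|\zeta|^2)$ for $0<|\zeta|\le1$, and zero elsewhere. Then $\|\widetilde V\|_1\le C$. For a unit vector $\theta$, a change of variables gives
$$v(t\theta)=\int\widetilde V(\zeta)\,\big(1-2t\,\theta\cdot\zeta+t^2|\zeta|^2\big)^{-d/2-s}\,d\zeta.$$

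This is holomorphic for $|t|<1$ and bounded by $C$ for $|t|\le3/4$. By (14) and (F1), it is at most $C\varepsilon^c$ for $|t|\le1/2$. The generating function of the Gegenbauer polynomials identifies its Taylor coefficients, and Cauchy's estimate bounds them:
$$\Big|\int\widetilde V(\zeta)\,|\zeta|^k\,C_k^{(d/2+s)}\big(\theta\cdot\zeta/|\zeta|\big)\,d\zeta\Big|\le C\varepsilon^c\,2^k. \tag{15}$$

**Step 4: bound all moments.** Under the uniform probability measure on the sphere, the projection onto spherical harmonics of degree $i$ has kernel $Z_i(\theta\cdot\theta')$, where
$$Z_i=\frac{i+d/2-1}{d/2-1}\,C_i^{(d/2-1)}.$$
Gegenbauer's connection formula (DLMF, §18.18(iv)) states that
$$C_k^{(d/2+s)}=\sum_{0\le j\le k/2}b_{kj}Z_{k-2j},\qquad b_{kj}=\frac{(1+s)_j}{j!}\cdot\frac{(d/2+s)_{k-j}}{(d/2)_{k-j}},$$
where $(\cdot)_j$ is the rising factorial. Since $s>0$, every $b_{kj}$ is at least one.

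Given $\xi\in\mathbb R^d$, expand $(\xi\cdot\theta)^k=\sum_jY_{k-2j}(\theta)$ in spherical harmonics. The function $\sum_jY_{k-2j}/b_{kj}$ has $L^2$ norm at most $|\xi|^k$. Integrating the expression in (15) against it gives
$$\Big|\int\widetilde V(\zeta)(\xi\cdot\zeta)^k\,d\zeta\Big|\le C\varepsilon^c(2|\xi|)^k.$$
Summing the exponential series, we obtain
$$\Big|\int\widetilde V(\zeta)e^{-i\xi\cdot\zeta}\,d\zeta\Big|\le C\varepsilon^ce^{2|\xi|}. \tag{16}$$

**Step 5: recover the point value.** Let $Y_*=(x/\rho,0)$ and $\zeta_*=Y_*/|Y_*|^2$, so that $1/K\le|\zeta_*|\le1/2$. Take a Schwartz function $\vartheta$ whose Fourier transform equals one near zero and is supported in the unit ball. Put $\vartheta_R=R^d\vartheta(R\,\cdot)$. By (16),
$$|\vartheta_R*\widetilde V|\le CR^d\varepsilon^ce^{2R}.$$

Choose a smooth cutoff that equals one within distance $1/(4K)$ of $\zeta_*$ and vanishes beyond distance $1/(2K)$. Together with (12), it splits $\widetilde V$ into three terms:

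- a term with sup norm at most $CR^{-\nu}$;
- a term with $C^J$ norm at most $CR^{J-\nu}$;
- a term with $L^1$ norm at most $C$ that vanishes within distance $1/(4K)$ of $\zeta_*$.

Convolution with $\vartheta_R$ changes the value of each term at $\zeta_*$ by at most $CR^{-\nu}$. For the second term this uses the vanishing moments of $\vartheta$, and for the third its rapid decay. Thus
$$|\widetilde V(\zeta_*)|\le CR^d\varepsilon^ce^{2R}+CR^{-\nu}.$$

Take $R$ to be a sufficiently small multiple of $\log(1/\varepsilon)$. Since $\widetilde V(\zeta_*)=|\zeta_*|^{2s-d}\rho^{-\nu}u_p(x)$, the claim follows. ∎

## H Proof of Corollary 5

(i) In an LMC, take $r$ to be a column of $W$ with nonzero $p$-th entry. If $A(\lambda)$ has rank $P+1$ for some $\lambda$, take $r=Q_0e_p$, with $Q_0$ as in Section C.2.

(ii) Write $A=\operatorname{diag}(\phi_q)W$, where $\phi_q=(\kappa_q^2+\lambda)^{-a_q}$. The ratio $\phi_p/\phi_q$ is rational exactly when $p\sim q$.

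Suppose $W_p$ is not in the stated span. Choose $v\in\mathbb R^L$ with $W_pv\ne0$ and $W_qv=0$ for all $q\not\sim p$. Then $Av/\phi_p$ is a rational vector in the range of $A$, with nonzero $p$-th entry. Clearing denominators shows that $p$ is local.

Conversely, suppose $W_p=\sum_{q\not\sim p}c_qW_q$. Every polynomial vector $r$ in the range of $A$ then satisfies
$$r_p=\sum_{q\not\sim p}c_q\,(\phi_p/\phi_q)\,r_q.$$
Each term on the right is a rational multiple of some $\chi_s$ with $s\in[0,1)^J\setminus\{0\}$. Lemma 7(i) gives $r_p=0$, so $p$ is global.

(iii) If $P+1\le L$, then for every $a$ the matrix $A(0)$ has rank $P+1$ for almost every $W$. Part (i) applies.

Now let $P+1>L$. For almost every $(W,a)$, all entries of $W$ are nonzero, and the sums $\sum_la_{\pi(l),l}$ are pairwise distinct modulo one as $\pi$ ranges over the injections of $\{1,\dots,L\}$ into $\{0,\dots,P\}$.

Let $r$ be a polynomial vector in the range of $A$, and let $I$ be any set of $L+1$ outputs. Expanding the identity $\det[A_I\mid r_I]=0$ gives
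$$\sum_\pi\pm\,r_{q(\pi)}\prod_{l=1}^LA_{\pi(l),l}=0.$$
Here $\pi$ ranges over the injections into $I$, and $q(\pi)$ is the index that $\pi$ omits.

Each product is a nonzero rational multiple of some $\chi_s$, $s\in[0,1)^J$, with $\sum_js_j\equiv-\sum_la_{\pi(l),l}$ modulo one. Different injections therefore give different $s$. By Lemma 7(i), $r_I=0$. Since $I$ was arbitrary, $r=0$, and every output is global. ∎
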